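\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\ind}{\mathbf 1}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title{\bf Can Feature Score Plots Be Compared?\\ Sharp Bounds on the Harm of Arm-wise Treatment Recommendation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen, Wang, Song and Xie recommend treatments by plotting the response in each arm of a trial against that arm's own Feature Score, found by Sliced Inverse Regression, and choosing the highest fitted curve. We ask what this comparison guarantees when the curves are estimated perfectly but the scores do not capture the whole mean response. The recommendation can then be worse than every fixed treatment, and we determine by how much. For two treatments, Gaussian covariates and a response in $[0,1]$, the largest loss is exactly $(\pi-\theta)/(2\pi)$, where $\theta$ is the smallest nonzero angle between the two feature spaces. Identical scores are safe, but among distinct scores the most similar ones are the most dangerous. For $M$ treatments we find the exact loss whenever the scalar scores are nonnegatively correlated. For any covariate density and linearly independent directions, it is at least $(1-1/M)^M$, with equality for independent scores. We also obtain sharp bounds in terms of the average response and the lack of fit. The proofs connect the comparison of plots with Gaussian noise stability.
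\end{abstract}

\section{Introduction}

A treatment recommendation is easier to trust when a physician can see the reason for it. Chen, Wang, Song and Xie \cite{CWSX} proposed a method with this quality. In each treatment group, Sliced Inverse Regression (SIR, \cite{Li91}) reduces the covariates to a Feature Score, and the response is smoothed against that score. A new patient is located on every plot and receives the treatment whose curve is highest. The horizontal axes differ between the plots. The method relies on the fact that the vertical axes have the same scale.

The comparison is valid under the \emph{index model}, in which the mean response to each treatment depends on the covariates only through its own score. Consistency is proved under this model in \cite{CWSX}, and minimax rates for a sequential version are given in \cite{MaCai}. In practice a score is kept small so that it can be drawn, and the model is an approximation. Three of the four simulation scenarios of \cite{CWSX} use one direction per arm for a mean that depends on two. Each curve is then still a correct conditional mean, but the curves condition on different information. We ask how much is lost by comparing them.

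Several related effects are known. Qian and Murphy \cite{QM} bound the loss of a plug-in rule by its prediction error and point out the danger of misspecification. Estimation noise makes the largest prediction optimistic \cite{SW} and makes arm-wise prediction suboptimal when there are many arms \cite{LSUW}. Bastani, Bastani and McLaughlin \cite{BBM} show that model-based evaluation can report spurious gains even with randomized data and an accurate, calibrated model. Our mechanism is a form of the winner's curse \cite{MW}: the event that an arm is chosen carries information that its own plot ignores. In probability theory, sharp inequalities are known for forecasts of \emph{one} event based on different information \cite{DP,BP}. Here each forecast concerns a different outcome. We know of no earlier sharp bound for the resulting rule, nor of one that reflects the geometry of the scores.

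In summary, we obtain 1) a positive worst-case loss for every covariate density, 2) its exact value for Gaussian covariates, 3) a convex ordering that gives the sharp dependence on the lack of fit, and 4) a proof that no other reading of the same plots avoids the loss while remaining accurate under the index model. The lower bounds hold when the scores are the actual population SIR scores.

Section 2 defines the loss and gives two basic inequalities. Section 3 states the main results, and Section 4 works out two examples. Section 5 is a discussion. All proofs are in the Supplementary Materials, Section 6.

\section{Treatment recommendation without the index model}

We observe $(X,A,Y)$, with covariates $X\in\mathbb R^p$, treatment $A\in\{1,\dots,M\}$, $M\ge2$, and a square integrable response $Y$, larger values being better. Throughout we assume the following.
\begin{enumerate}
\item[(A.1)] $X$ has a Lebesgue density, mean zero and identity covariance. The treatment is independent of $X$, and every arm has positive probability.
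\item[(A.2)] The Feature Score of arm $a$ is $U_a=B_aX$, where $B_a\in\mathbb R^{k\times p}$ has orthonormal rows and $k<p$. Its row space is denoted by $E_a$.
\end{enumerate}
The law of $X$ and the matrices $B_a$ are fixed. A \emph{model} is a conditional law of $Y$ given $(X,A)$. We write $\Phi$ for the standard normal distribution function.

\subsection{Value function and harm}

Let $m_a=m_a(X)=E(Y\mid X,A=a)$. The Value of a rule $d$ is $V(d)=E\,m_{d(X)}(X)$. Giving treatment $a$ to everyone has Value $V_a=Em_a$, and uniform random assignment has Value $\bar V=M^{-1}\sum_aV_a$. The curve in the $a$th plot estimates
\[
G_a=g_a(U_a)=E(m_a\mid U_a).
\]
From now on $d$ is the smallest index that maximizes $G_a$. This is the population form of the rule in \cite{CWSX}. If the fitted values converge in probability to the $G_a$ and the maximizer is almost surely unique, the Value of the fitted rule converges in probability to $V(d)$.

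The plots suggest that $d$ has Value $\widetilde V=E\max_aG_a$. We have
\[
\min_aV_a-V(d)\ \le\ \max_aV_a-V(d)\ \le\ \widetilde V-V(d).
\]
We call the left side the \emph{harm} and the right side the \emph{optimism}. Positive harm means that $d$ is worse than every fixed treatment. The optimism is zero under the index model $m_a=G_a$. It is also zero if $E_1=\dots=E_M$, because $d$ is then a function of every score.

The population SIR matrix of arm $a$ is the covariance matrix $\Lambda_a$ of $E(X\mid Y,A=a)$ in that arm. A model is \emph{compatible} if, for every $a$, the $k$ largest eigenvalues of $\Lambda_a$ exceed the others and their eigenvectors span $E_a$. Define
\begin{align*}
H^+&=\sup\{\widetilde V-V(d):\ \text{all models with }0\le Y\le1\},\\
H^-&=\sup\{\min_aV_a-V(d):\ \text{compatible models with }0\le Y\le1\}.
\end{align*}
Let $H^{\rm bin}$ be the second supremum restricted to $Y\in\{0,1\}$. Then $H^{\rm bin}\le H^-\le H^+$. When $H^-=H^+$, we write $H$ for the common value.

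\subsection{Selection probabilities}

Let $q_a=P(d=a\mid U_a)$. The first lemma is the Fr\'echet bound familiar from the comparison of short and long regressions \cite{CM}.

\begin{lemma}\label{frechet}
Fix measurable curves $g_a$ with values in $[0,1]$. Among models with $0\le Y\le1$ and these curves, the minimum of $V(d)$ is $\sum_aE(q_a+G_a-1)_+$.
\end{lemma}

\subsection{A threshold inequality}

To obtain bounds that hold for all curves, define for $0<c<M$
\[
\Gamma(c)=\sup\Big\{E\prod_af_a(U_a):\ 0\le f_a\le1,\ \sum_aEf_a(U_a)=M-c\Big\}.
\]
For indicators $f_a$, this asks how likely it can be that no score falls in its marked region, when the marked regions have total probability $c$.

\begin{lemma}\label{thr}
For $0<c<M$ and $s\in[0,1]$,
\begin{equation}\label{e1}
\sum_aE(q_a-s)_+\ge1-\Gamma(c)-sc .
\end{equation}
If $0\le Y\le1$, then also
\begin{equation}\label{e2}
\widetilde V-V(d)\le\Gamma(1),\qquad V(d)\ge1-\Gamma(c)-c(1-\bar V).
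\end{equation}
These inequalities hold for any joint law of the scores.
\end{lemma}

The proof combines two known devices: the threshold bound for an expected maximum \cite{LR}, and the identity for priority rules that underlies reduced-form auctions \cite{Border}.

\section{Sharp bounds on the harm}

\begin{theorem}\label{any}
We always have $H^+\le\Gamma(1)\le1-1/M$. If the $Mk$ rows of $B_1,\dots,B_M$ are linearly independent, then
\[
H^-\ge(1-1/M)^M .
\]
If in addition $U_1,\dots,U_M$ are independent, then $H=(1-1/M)^M$.
\end{theorem}

Thus independent scores are the best case, and even they allow a loss between $1/4$ and $1/e$. To find the exact loss for dependent scores we use the standard design for SIR.
\begin{enumerate}
\item[(A.3)] $X\sim N(0,I_p)$.
\end{enumerate}

\begin{theorem}\label{gauss}
Assume (A.3) and $k=1$. Let $\Sigma$ be the correlation matrix of $(U_1,\dots,U_M)$, with $|\Sigma_{ab}|<1$ for $a\ne b$.
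\begin{enumerate}
\item[(a)] If all entries of $\Sigma$ are nonnegative, possibly after changing the signs of some scores, then
\[
H=\max\Big\{P(U_a\le x_a\text{ for all }a):\ x\in[-\infty,\infty]^M,\ \sum_aP(U_a>x_a)=1\Big\}.
\]
\item[(b)] For every $\Sigma$, with largest eigenvalue $L$,
\[
(1-1/M)^M\le P\Big(\max_a|U_a|\le\Phi^{-1}\big(1-\tfrac1{2M}\big)\Big)\le H^{\rm bin}\le H^+\le(1-1/M)^{M/L}.
\]
\end{enumerate}
\end{theorem}

More can be said in either of the following settings.
\begin{enumerate}
\item[(E)] $k=1$ and $\Sigma_{ab}=\rho\in[0,1)$ for all $a\ne b$.
\item[(T)] $M=2$, $k$ is arbitrary and $E_1\ne E_2$. Here $\rho=\cos\theta$, where $\theta\in(0,\pi/2]$ is the smallest nonzero principal angle between $E_1$ and $E_2$.
\end{enumerate}
Let $Z_1,\dots,Z_M$ be jointly Gaussian standard normal variables with common correlation $\rho$. Put
\[
q^*=P(Z_1=\max_aZ_a\mid Z_1),\qquad \psi(v)=ME(q^*+v-1)_+,\qquad \kappa^2=ME\,q^*(1-q^*).
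\]
We measure the lack of fit by $\delta^2=\sum_aE(m_a-G_a)^2$.

\begin{theorem}\label{fine}
Assume (A.3) and either (E) or (T).
\begin{enumerate}
\item[(a)] In every model, $\sum_aE\varphi(q_a)\ge ME\varphi(q^*)$ for all continuous convex $\varphi$ on $[0,1]$.
\item[(b)] $H=P\big(\max_aZ_a\le\Phi^{-1}(1-1/M)\big)$.
\item[(c)] If $0\le Y\le1$, then $V(d)\ge\psi(\bar V)$. For each $v\in[0,1]$ there is a sequence of compatible models with $0\le Y\le 1$, all $V_a\to v$ and $V(d)\to\psi(v)$.
\item[(d)] In every model, bounded or not, $\widetilde V-V(d)\le\kappa\delta$. The supremum of $(\min_aV_a-V(d))/\delta$ over compatible models with $\delta>0$ equals $\kappa$.
\end{enumerate}
In setting (T), with $Z$ standard normal,
\[
H=\frac{\pi-\theta}{2\pi},\qquad \psi(v)=2E\big(\Phi(Z\tan\tfrac\theta2)+v-1\big)_+,\qquad \kappa^2=\frac1\pi\arccos\big(\sin^2\tfrac\theta2\big).
\]
\end{theorem}

One might try to avoid the loss by reading the plots more cautiously. Call a procedure \emph{plot-based} if its rule, possibly randomized, depends on the model only through the $M$ joint laws of $(U_a,Y)$ given $A=a$. It may also use the law of $X$ and the $B_a$.

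\begin{corollary}\label{noway}
In the setting of Theorem \ref{gauss}(a) or Theorem \ref{fine}, for each $\zeta>0$ there is $\gamma>0$ with the following property. Suppose that a plot-based procedure is within $\gamma$ of the optimal Value in every index model with $0\le Y\le1$. Then in some compatible model with $0\le Y\le 1$ its Value is at most $\min_aV_a-H+\zeta$.
\end{corollary}

\begin{remark}
For two treatments, $H$ is zero when the feature spaces coincide but tends to $1/2$ as $\theta\downarrow0$. In that limit $\psi(v)\to(2v-1)_+$, a bound that every rule satisfies, including the one that always chooses the worse treatment. For orthogonal scores, $\psi(v)=v^2$. Shared directions do not help unless all directions are shared, since only the smallest nonzero angle enters.
\end{remark}

\begin{remark}
In setting (E), $H\to1/e$ as $M\to\infty$ if $\rho=0$, whereas $H\to1$ for each fixed $\rho>0$. Indeed, $\max_aZ_a/\sqrt{2\log M}\to\sqrt{1-\rho}$ in probability, while $\Phi^{-1}(1-1/M)\sim\sqrt{2\log M}$. So every fixed treatment can succeed for nearly all patients while the recommended one fails for nearly all.
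\end{remark}

\begin{remark}
For continuous responses, our constructions achieve compatibility by a small perturbation of $Y$ that is visible to fine slicing. Theorem \ref{gauss}(b) does not rely on this, since a binary response has only two slices. It gives the exact value of $H^{\rm bin}$ for orthogonal scores, and shows that $H^{\rm bin}\to1-1/M$ as all $|\Sigma_{ab}|\to1$.
\end{remark}

\section{Two examples}

The extremal models above have nearly flat curves. The following examples show that harm also occurs with clear trends. In both we assume (A.3), $M=2$, $k=1$, and that the scores have correlation $\cos\theta$ with $0<\theta\le\pi/2$.

The first example identifies how steep two probit plots must be to exclude harm.

\begin{proposition}\label{probit}
Suppose $g_1(u)=g_2(u)=\Phi(\lambda u)$ with $\lambda>0$, so that $V_1=V_2=1/2$. Among models with $0\le Y\le1$ and these curves, the minimum of $V(d)$ is $(\theta/2+\arctan\lambda)/\pi$. The curves therefore exclude harm if and only if $\lambda\ge\cot(\theta/2)$.
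\end{proposition}

The second shows that a better estimator of the directions is not a remedy. Let
\[
W_1=\frac{U_2-U_1\cos\theta}{\sin\theta},\qquad W_2=\frac{U_1-U_2\cos\theta}{\sin\theta},\qquad z_0=\sqrt{2\log2}.
\]
Put $r(z)=\sgn z$ for $|z|\le z_0$ and $r(z)=-\sgn z$ otherwise.

\begin{proposition}\label{best}
Let $Y$ be binary with
\[
m_a=\tfrac12+\tfrac13\{2\Phi(U_a)-1\}+\tfrac16\,r(W_a).
\]
The model is compatible. Up to sign, $B_a$ is also the unique unit vector $b$ that minimizes $E\{m_a-E(m_a\mid bX)\}^2$. Nevertheless,
\[
V_1=V_2=\tfrac12,\qquad V(d)\le0.414+0.129\,\theta,
\]
so the harm is positive for $\theta\le\pi/5$.
\end{proposition}

In this example both plots show the same curve, rising from $1/6$ to $5/6$, and each uses the best possible single index. Table \ref{tab} lists the constants for several angles.

\begin{table}[ht]
\centering
\caption{Sharp constants for two treatments.}\label{tab}
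\medskip
\begin{tabular}{lcccc}\toprule
Angle $\theta$ & $90^\circ$ & $60^\circ$ & $30^\circ$ & $\theta\downarrow0$\\\midrule
Worst harm $H$ & $0.250$ & $0.333$ & $0.417$ & $0.500$\\
Worst harm per unit lack of fit, $\kappa$ & $0.577$ & $0.648$ & $0.692$ & $0.707$\\
Smallest safe probit slope & $1$ & $1.732$ & $3.732$ & $\infty$\\\bottomrule
\end{tabular}
\end{table}

\section{Discussion}

A common vertical scale is not enough to make separate regression plots comparable. When the index model fails, the possible loss is governed by an isoperimetric quantity of the scores. These are worst-case results. They do not contradict the consistency theorem of \cite{CWSX}, and they make no claim about the myeloma analysis there.

By Corollary \ref{noway}, a remedy must use information outside the separate plots. Regressing every arm on all the scores removes the optimism, at the price of smoothing in a higher dimension. A cheaper option is to compare the treatments again within each group of patients who share a recommendation, in the spirit of decision calibration \cite{Zhao}.

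Two constants remain undetermined. For three or more scores whose correlations cannot be made nonnegative, and for binary responses with correlated scores, we have the bounds of Theorem \ref{gauss}(b) but no exact value.

\section{Supplementary Materials}

We use three published Gaussian inequalities. For a correlation matrix $\Sigma$ and $N\sim N(0,\Sigma)$, let $C_\Sigma(y)=P(\Phi(N_a)\le y_a\text{ for all }a)$.
\begin{enumerate}
\item[(F.1)] (\cite{Borell} for $M=2$, \cite{IM} for equal correlations, \cite{Neeman} in general.) Let $\Sigma$ have nonnegative entries. Let $N_1,\dots,N_M\in\mathbb R^l$ be jointly Gaussian and centered, with $EN_aN_b^\top=\Sigma_{ab}I_l$. For measurable sets $S_a$ with $P(N_a\in S_a)=y_a$, we have $P(N_a\in S_a\text{ for all }a)\le C_\Sigma(y)$.
\item[(F.2)] (\cite{Sidak}.) For $N\sim N(0,\Sigma)$, $P(|N_a|\le x_a\text{ for all }a)\ge\prod_aP(|N_a|\le x_a)$.
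\item[(F.3)] (\cite{CDP}.) If $N\sim N(0,\Sigma)$, $\Sigma\preceq LI$ and $f_a\ge0$, then $E\prod_af_a(N_a)\le\prod_a\{Ef_a(N_a)^L\}^{1/L}$.
\end{enumerate}
Inequality (F.1) extends to $E\prod_af_a(N_a)$ for $[0,1]$-valued $f_a$ with means $y_a$. The expectation is linear in each $f_a$ and the Gaussian law has no atoms. Hence the $f_a$ can be replaced one at a time by indicators with the same means, without decreasing the expectation.

\subsection{Proofs of Lemmas \ref{frechet} and \ref{thr}}

\begin{proof}[Proof of Lemma \ref{frechet}]
The quantity $E(m_a\ind\{d=a\}\mid U_a)$ is nonnegative. It also equals $G_a-E(m_a\ind\{d\ne a\}\mid U_a)\ge G_a-(1-q_a)$. Summing over $a$ gives the lower bound. Equality holds for
\begin{equation}\label{ext}
m_a=\ind\{d=a\}\frac{(q_a+G_a-1)_+}{q_a}+\ind\{d\ne a\}\frac{\min(G_a,1-q_a)}{1-q_a},
\end{equation}
with $0/0=0$. This function lies in $[0,1]$ and has conditional mean $G_a$ given $U_a$.
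\end{proof}

\begin{proof}[Proof of Lemma \ref{thr}]
Choose $\tau$ with $\sum_aP(G_a>\tau)\le c\le\sum_aP(G_a\ge\tau)$. Set
\[
h_a=\ind\{G_a>\tau\}+\omega_a\ind\{G_a=\tau\},
\]
where $\omega=(1,\dots,1,\omega_j,0,\dots,0)$, with $\omega_j\in[0,1]$, is chosen so that $\sum_aEh_a=c$.

Suppose $h_d<1$. For $a<d$ we have $G_a<G_d\le\tau$, so $h_a=0$. For $a>d$, either $G_a\le G_d<\tau$, or $G_d=\tau$ and $\omega_d<1$, which forces $\omega_a=0$. Again $h_a=0$. Hence $h_d=1-\prod_a(1-h_a)$ in all cases, and
\[
Eh_d\ge1-\Gamma(c).
\]
Since $h_a$ is a function of $U_a$ with values in $[0,1]$,
\[
\sum_aE(q_a-s)_+\ge\sum_aEh_a(q_a-s)=Eh_d-sc .
\]
This proves (\ref{e1}).

If $0\le Y\le1$, then $m_d\ge h_dm_d\ge h_d-\sum_ah_a(1-m_a)$. Moreover, $Eh_am_a=Eh_aG_a=\tau Eh_a+E(G_a-\tau)_+$. Therefore
\[
V(d)\ge1-\Gamma(c)-c(1-\tau)+\sum_aE(G_a-\tau)_+ .
\]
For the first part of (\ref{e2}), take $c=1$ and use $\max_aG_a\le\tau+\sum_a(G_a-\tau)_+$. For the second, use $\sum_aE(G_a-\tau)_+\ge M(\bar V-\tau)_+\ge c(\bar V-\tau)$.
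\end{proof}

\subsection{Construction of compatible models}

\begin{lemma}\label{compat}
Let $m_a^0$ take values in $[0,1]$, and suppose that their curves have an almost surely unique maximizer $d^0$. For $0<\epsilon<1/2$ there is a compatible model with $0\le Y\le1$ and
\[
m_a=(1-\epsilon)m_a^0+\epsilon\,\iota(U_a),
\]
where $\iota:\mathbb R^k\to[0,1]$ is a fixed Borel injection, equal to $\Phi$ when $k=1$. As $\epsilon\to0$, all $V_a$ and $V(d)$ converge to their values under $m^0$. If (A.3) holds, $k=1$ and every $m_a^0$ is even in $X$, the response can be taken binary.
\end{lemma}

\begin{proof}
Given $X$ and $A=a$, let $Y^0$ be Bernoulli with mean $m_a^0$, and put $Y=(1-\epsilon)Y^0+\epsilon\iota(U_a)$. Within arm $a$, the response generates the same $\sigma$-field as $(Y^0,U_a)$. We have $\Lambda_a\preceq I$, and a unit row vector $\xi$ satisfies $\xi\Lambda_a\xi^\top=1$ exactly when $\xi X$ is almost surely a function of $Y$. This holds for $\xi\in E_a$. For $\xi\notin E_a$, the vector $(U_a,\xi X)$ has a density and cannot lie on the union of two graphs over $U_a$. Thus $E_a$ is exactly the eigenspace of the largest eigenvalue $1$.

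In the binary case, let $Y$ be Bernoulli with mean $m_a$. Then $\Lambda_a$ is a positive multiple of $ww^\top$ with $w=E(Xm_a)$. By evenness, $w=\epsilon E\{U_a\Phi(U_a)\}B_a^\top\ne0$.

In both cases the means and the curves move by at most $\epsilon$. So $d\to d^0$ almost surely, and the Values converge.
\end{proof}

\begin{lemma}\label{flat}
Let $R_a\in[-\infty,\infty)$ be functions of $U_a$ with an almost surely unique maximizer $d^0$, and put $q_a^0=P(d^0=a\mid U_a)$. For each $s\in[0,1]$ there is a sequence of compatible models with $0\le Y\le1$ such that
\[
V_a\to1-s\ \text{ for all }a,\qquad V(d)\to\sum_aE(q_a^0-s)_+ .
\]
If (A.3) holds, $k=1$ and the $R_a$ are even, the models can be taken binary.
\end{lemma}

\begin{proof}
Take the curves $G_a=(1-\epsilon')(1-s)+\epsilon'\Phi(R_a)$. Their maximizer is $d^0$, and $|G_a-(1-s)|\le\epsilon'$. Define $m_a^0$ by (\ref{ext}); it is even in the stated case. By Lemma \ref{frechet}, its Value is within $M\epsilon'$ of $\sum_aE(q_a^0-s)_+$. Apply Lemma \ref{compat}, letting $\epsilon\to0$ and then $\epsilon'\to0$.
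\end{proof}

\subsection{Proof of Theorem \ref{any}}

Lemma \ref{thr} gives $H^+\le\Gamma(1)$. Also $E\prod_af_a\le\min_aEf_a\le1-1/M$ whenever $\sum_aEf_a=M-1$. For independent scores, the inequality of arithmetic and geometric means gives $\Gamma(1)\le(1-1/M)^M$.

For the lower bound, the vector $(U_1,\dots,U_M)$ has a density $f$. Let $f_j$ be obtained by averaging $f$ over dyadic cubes of side $2^{-j}$, so that $\|f_j-f\|_1\to0$. Let $R_a$ be the fractional part of $2^j$ times the first coordinate of $U_a$. Ties have probability zero.

Under $f_j$, the variable $R_a$ is uniform, and the $R_b$ with $b\ne a$ are independent uniform variables, independent of $U_a$. Hence $q_a^0=R_a^{M-1}$ under $f_j$. The identity
\[
E(q_a^0-s)_+=\sup_{0\le h\le1}E\big[h(U_a)(\ind\{d^0=a\}-s)\big]
\]
shows that the left side changes by at most $\|f_j-f\|_1$ when $f_j$ is replaced by $f$. With $s=(1-1/M)^{M-1}$ we obtain, under $f$,
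\[
\sum_aE(q_a^0-s)_+\longrightarrow M\int_0^1(t^{M-1}-s)_+\,dt=1-s-(1-1/M)^M .
\]
Lemma \ref{flat} completes the proof. \qed

\subsection{Proof of Theorem \ref{gauss}}

\emph{Upper bounds.} In (a), the functional form of (F.1) bounds $\Gamma(1)$ by the stated maximum. In (b), we have $L\ge1$, so (F.3) gives $E\prod_af_a\le\prod_a(Ef_a)^{1/L}\le(1-1/M)^{M/L}$. Both upper bounds now follow from Lemma \ref{thr}.

\emph{Lower bounds.} Let $T_a=U_a$ for part (a) and $T_a=|U_a|$ for part (b). Let $F$ be their common distribution function, and define
\[
C(y)=P(T_a\le x_a\text{ for all }a),\qquad x_a=F^{-1}(y_a).
\]
Choose a maximizer $y$ of the continuous function $C$ on the compact set $\{y\in[0,1]^M:\sum_ay_a=M-1\}$. At equal coordinates the event contains a nonempty open set of covariate values, so the maximum is positive. Thus every $y_a>0$, and $J=\{a:y_a<1\}$ has at least two elements.

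For $a\in J$,
\[
\frac{\partial C}{\partial y_a}=P(T_b\le x_b\text{ for all }b\ne a\mid T_a=x_a).
\]
These derivatives are continuous in the coordinates of $J$, because each $U_b$ has a nondegenerate normal law given $U_a$. By the Lagrange condition they have a common value $s\in[0,1]$ at the maximizer.

Put $R_a=T_a-x_a$ for $a\in J$ and $R_a=-\infty$ otherwise. The maximizer $d^0$ is almost surely unique. Fix $a\in J$ and write $U_b=\Sigma_{ab}U_a+N_b$, where $(N_b)_{b\ne a}$ is independent of $U_a$. Given $U_a=u$, the event $R_b<R_a$ is
\[
\Sigma_{ab}u+N_b-u<x_b-x_a\quad\text{in (a)},\qquad |\Sigma_{ab}u+N_b|-|u|<x_b-x_a\quad\text{in (b)}.
\]
The first left side decreases in $u$, and the second decreases in $u\ge0$. In (b), $q_a^0$ is even by symmetry. So in both cases $q_a^0$ is a nondecreasing function of $T_a$ that equals $s$ at $T_a=x_a$. For $a\notin J$ we have $q_a^0=0$. It follows that
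\[
\sum_aE(q_a^0-s)_+=\sum_aE\big[(q_a^0-s)\ind\{R_a>0\}\big]=P(\max_aR_a>0)-s=1-C(y)-s .
\]
Lemma \ref{flat} now gives $H^-\ge C(y)$ in (a) and $H^{\rm bin}\ge C(y)$ in (b). In (b), bound $C(y)$ below by its value at equal coordinates and apply (F.2). \qed

\subsection{Proof of Theorem \ref{fine}}

Let $\Gamma^*(c)=P(\max_aZ_a\le x)$, where $M\{1-\Phi(x)\}=c$.

\emph{Step 1: in setting (E), $\Gamma(c)\le\Gamma^*(c)$.} By (F.1), it suffices to show that $C_\Sigma(y)$ is largest at equal coordinates when $\sum_ay_a$ is fixed. Put $x_a=\Phi^{-1}(y_a)$ and $N_b=Z_b-\rho Z_1$. For $0<y_1\le y_2<1$, exchangeability gives
\begin{align*}
\partial_1C_\Sigma&=P(N_2\le x_2-\rho x_1,\ N_b\le x_b-\rho x_1\text{ for }b\ge3),\\
\partial_2C_\Sigma&=P(N_2\le x_1-\rho x_2,\ N_b\le x_b-\rho x_2\text{ for }b\ge3).
\end{align*}
Since $\rho\ge0$, we have $\partial_1C_\Sigma\ge\partial_2C_\Sigma$. Thus the symmetric continuous function $C_\Sigma$ does not decrease when two coordinates are moved toward their average. It is Schur-concave, which proves the claim.

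\emph{Step 2: (\ref{e1}) and (\ref{e2}) hold with $\Gamma^*$ in setting (T).} Let $X_0$ be the projection of $X$ on $E_0=E_1\cap E_2$. Choose principal orthonormal bases $(\xi_{a,i})_i$ of $E_a\cap E_0^\perp$, so that
\[
\langle\xi_{1,i},\xi_{2,j}\rangle=\rho_i\ind\{i=j\},\qquad 0\le\rho_i\le\rho_1=\rho .
\]
The vectors $U_a'=(\xi_{a,i}X)_i$ are jointly independent of $X_0$, and $U_a$ is equivalent to $(X_0,U_a')$.

If $\rho>0$, we can realize their joint law as
\[
U'_{2,i}=(\rho_i/\rho)N_i+(1-\rho_i^2/\rho^2)^{1/2}N_i',
\]
where $N$ is standard Gaussian with $EU_1'N^\top=\rho I$, and $N'$ is standard Gaussian and independent of $(U_1',N)$. Replace $f_2(U_2')$ by its conditional expectation given $N$. Then (F.1) and Step 1 show that the function $\Gamma$ of the pair $(U_1',U_2')$ is at most $\Gamma^*$. If $\rho=0$, this follows directly from independence. Now apply Lemma \ref{thr} conditionally on $X_0$ and integrate.

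\emph{Step 3: the inequalities.} We have $q^*=P(\max_{b\ge2}N_b<(1-\rho)Z_1\mid Z_1)$ with $N_b=Z_b-\rho Z_1$. This is a continuous function of $Z_1$, strictly increasing from $0$ to $1$. For $s\in(0,1)$, let $x$ be the point where it equals $s$, and let $c=M\{1-\Phi(x)\}$. Then
\begin{equation}\label{dual}
1-\Gamma^*(c)-sc=ME\big[(q^*-s)\ind\{Z_1>x\}\big]=ME(q^*-s)_+=\psi(1-s).
\end{equation}
By (\ref{e1}), $\sum_aE(q_a-s)_+\ge ME(q^*-s)_+$ for all $s\in(0,1)$. Also $\sum_aEq_a=1=MEq^*$. These two facts characterize the convex order, and (a) follows.

By (\ref{e2}), $H^+\le\Gamma^*(1)$. Taking $s=1-\bar V$ in (\ref{dual}) and using (\ref{e2}) gives $V(d)\ge\psi(\bar V)$; the cases $\bar V=0,1$ are immediate. Finally, $E(m_a-G_a\mid U_a)=0$, so
\[
\widetilde V-V(d)=-\sum_aE\big[(m_a-G_a)(\ind\{d=a\}-q_a)\big]\le\delta\Big\{\sum_aEq_a(1-q_a)\Big\}^{1/2}\le\kappa\delta .
\]
The last step is (a) with $\varphi(t)=t^2-t$.

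\emph{Step 4: sharpness.} Take $R_a=U_a$ in (E) and $R_a=\xi_{a,1}X$ in (T). In (T), the vector $\xi_{2,1}-\rho\,\xi_{1,1}$ is orthogonal to $E_1$, and likewise with the arms exchanged. So in both settings every $q_a^0$ has the law of $q^*$. Lemma \ref{flat} with $s=1-v$ proves the sharpness in (c). With the value of $s$ that gives $c=1$ in (\ref{dual}), the harm tends to $1-s-\psi(1-s)=\Gamma^*(1)$. This proves (b).

For (d), take $0<\epsilon'<1$ and
\[
m_a^0=\tfrac12-\tfrac14(\ind\{d^0=a\}-q_a^0)+\tfrac{\epsilon'}4\Phi(R_a).
\]
These means lie in $[0,1]$ and their curves select $d^0$. Here $\delta=\kappa/4$, and the harm is at least $(\kappa^2-\epsilon')/4$. The perturbation of Lemma \ref{compat} multiplies $\delta$ by $1-\epsilon$. Letting $\epsilon\to0$ and then $\epsilon'\to0$ gives the ratio $\kappa$.

\emph{Step 5: formulas for two arms.} We have $\Gamma^*(1)=P(Z_1\le0,Z_2\le0)=(\pi-\theta)/(2\pi)$, and $q^*=\Phi(tZ_1)$ with $t=(1-\rho)/\sqrt{1-\rho^2}=\tan(\theta/2)$. Let $N,N'$ be standard normal variables, independent of each other and of $Z_1$. Then $2Eq^*(1-q^*)$ is the probability that $tZ_1-N$ and $tZ_1-N'$ have opposite signs. Their correlation is $\sin^2(\theta/2)$, which gives the formula for $\kappa^2$. \qed

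\subsection{Proof of Corollary \ref{noway}}

Let $\Delta$ be the gap between the two largest $G_a$. The constructions above perturb models with $\Delta>0$ almost surely by arbitrarily small amounts. They therefore provide a compatible model and a number $\omega>0$ such that the harm exceeds $H-\zeta/2$ and $P(\Delta\le\omega)\le\zeta/4$.

Define a second model by drawing $Y$, in arm $a$, from its conditional law given $U_a$ in the first model. This is an index model with means $G_a$ and the same plots. The procedure returns the same rule $d'$ in both models. Its loss in the second model is at least $\omega P(d'\ne d,\ \Delta>\omega)$. With $\gamma=\omega\zeta/4$, we obtain $P(d'\ne d)\le\zeta/2$. Hence $V(d')\le V(d)+\zeta/2$ in the first model. \qed

\subsection{Proofs of Propositions \ref{probit} and \ref{best}}

In both examples, $d=1$ almost surely when $U_1>U_2$, that is, when $W_1<U_1\tan(\theta/2)$. The variable $W_1$ is standard normal and independent of $U_1$.

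\begin{proof}[Proof of Proposition \ref{probit}]
Here $q_a=\Phi(U_a\tan(\theta/2))$, so $q_a+G_a-1$ has the sign of $U_a$. For $t>0$,
\[
E\big[\{\Phi(tU_a)-\tfrac12\}\ind\{U_a>0\}\big]=\frac{\arctan t}{2\pi}.
\]
Use this with $t=\tan(\theta/2)$ and $t=\lambda$ in Lemma \ref{frechet}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{best}]
The function $r$ is odd, and $E\{W_ar(W_a)\}=0$ because the normal density at $z_0$ is half its value at zero. So $V_a=1/2$ and $E(Xm_a)$ is a positive multiple of $B_a^\top$. This proves compatibility.

Let $\alpha_j$ and $\beta_j$, $j\ge1$, be the orthonormal Hermite coefficients of $(2\Phi-1)/3$ and $r/6$. Then $\beta_1=0$, $\sum_j\alpha_j^2=1/27$ and $\sum_j\beta_j^2=1/36$. For a unit vector $b$, let $u$ and $w$ be the correlations of $bX$ with $U_a$ and $W_a$, so that $u^2+w^2\le1$. Applying the Cauchy--Schwarz inequality to each term with $j\ge2$ gives
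\[
\operatorname{Var}E(m_a\mid bX)=\sum_{j\ge1}(\alpha_ju^j+\beta_jw^j)^2\le\frac{u^2}{27}+\frac{w^2}{36}.
\]
The variance equals $1/27$ at $b=\pm B_a$ and is smaller elsewhere. This proves optimality of the direction.

By symmetry between the arms,
\[
V(d)=\tfrac12+\tfrac23E\big[\{2\Phi(U_1)-1\}\ind\{d=1\}\big]+\tfrac13E\big[r(W_1)\ind\{d=1\}\big].
\]
With $N$ an independent standard normal variable, the first expectation is
\[
\tfrac12E\{\sgn(U_1-N)\sgn(U_1-U_2)\}=\frac1\pi\arcsin\frac{\sin(\theta/2)}{\sqrt2}\le\frac{\theta}{2\sqrt2\,\pi}.
\]
The events $\{d=1\}$ and $\{W_1<0\}$ differ with probability $\theta/(2\pi)$. The second expectation is therefore at most $-\{4\Phi(z_0)-3\}/2+\theta/(2\pi)$. Since $\Phi(z_0)>0.88$, the stated bound follows.
\end{proof}

\end{document}
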